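# Learning a Doubling Metric in Constant Rounds on a Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a metric space can be made common knowledge on a congested clique when each node knows only its own distances and may only *broadcast* $O(\log n)$ bits per round. Suppose that the metric has constant doubling dimension $\rho$ and that the binary exponent of each distance fits in a message. We give a deterministic algorithm that lets every node learn all distances to within a factor $1+\varepsilon$ in $O(1+\varepsilon^{-\rho}/\log n)$ rounds. For $n^{-1/\rho}\le\varepsilon\le 1/4$ this is optimal, even with randomization and point-to-point messages. On such metrics we obtain constant-round $(1+o(1))$-approximations to the minimum spanning tree and, with unbounded local computation, to facility location. We also give a deterministic constant-round broadcast algorithm for maximal independent set on growth-bounded graphs, which uses no distances. The best earlier broadcast bound known to us is $O(\log^* n)$.

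## 1 Introduction

In the *congested clique*, $n$ nodes compute in synchronous rounds, and every pair of nodes can exchange $O(\log n)$ bits per round. In the *broadcast congested clique*, a node must send the same message to everyone. A round of the first model moves about $n^2$ words, and a round of the second moves only $n$.

Hegeman, Pemmaraju and Sardeshmukh [10] studied the first model on metrics of constant doubling dimension, with each node holding its row of the distance matrix. They gave randomized constant-round algorithms for a maximal independent set (MIS) of a distance-threshold graph, and for constant-factor approximations to the minimum spanning tree (MST) and metric facility location (MFL). These algorithms use Lenzen's routing protocol [16] to collect many subgraphs at many different nodes. Later point-to-point results cover much more general inputs. Constant rounds suffice for exact MST [13, 18], for 2-ruling sets [4], and, with randomization, for MIS in graphs of bounded neighborhood independence [5].

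Much less is known for broadcast. On general graphs, MIS needs $\Omega(\log\log n)$ rounds [2], and the best published bounds we know are $O(\log n/\log\log n)$ for connectivity [14] and $O(\log n)$ for MST. Approximating weighted shortest paths within a factor below 2 needs polynomially many rounds [11]. For growth-bounded graphs, the benchmark is the $O(\log^* n)$-round MIS algorithm of Schneider and Wattenhofer [21]. Spanners of unit ball graphs in doubling metrics also have $O(\log^* n)$-round local algorithms [7].

There are constant-round massively parallel algorithms for doubling metrics [1, 3, 19, 20]. They assume that each point has a short description from which distances can be computed. With such descriptions, one broadcast round would reveal the whole metric. In the setting of [10] they do not exist, since the distance matrix may have $\Theta(n^2)$ bits of entropy.

This suggests a question about that setting. *Instead of solving one problem at a time by routing, can the nodes learn the entire metric, approximately, in a constant number of broadcasts?* Counting does not forbid it, because a doubling metric has a $(1+\varepsilon)$-spanner with $O(n)$ edges. But a node sees nothing of the distances among the other nodes, it may be relevant at many scales, and over the whole execution it can name only a constant number of other nodes in full.

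### 1.1 Main Results

All our algorithms are deterministic and use only broadcast. Hidden constants depend on the doubling dimension or growth parameter, which is constant and known to the nodes. For metrics, we assume that the binary exponent of each distance fits in a message.

- We compute an MIS of any growth-bounded graph in $O(1)$ rounds (Theorem 1). The nodes know only their neighbors. The same bound holds for a 3-spanner with $O(n)$ edges, and hence for connectivity.
- In doubling dimension $\rho$, all nodes learn all distances to within $1+\varepsilon$ in $O(1+\varepsilon^{-\rho}/\log n)$ rounds (Theorem 3). The bound does not depend on the aspect ratio.
- For $n^{-1/\rho}\le\varepsilon\le1/4$, this bound is optimal even for randomized point-to-point algorithms (Theorem 4). For this task, routing and randomness give no asymptotic advantage.
- On these metrics, MST and MFL have $(1+(\log n)^{-1/\rho})$-approximations in $O(1)$ rounds (Theorem 5). The MFL algorithm uses unbounded local computation, which the model of [10] allows.

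The main obstacle is to build nets at all scales at once. We first thin out the nodes until only polylogarithmically many are relevant near any place and scale. A node can then refer to a nearby node with $O(\log\log n)$ bits, so one message holds $(\log n)^{\Omega(1)}$ references. This is enough to merge polylogarithmically many partial solutions in a constant number of steps.

Several ingredients come from earlier work. Comparing IDs at their first differing bit is due to Cole and Vishkin [6]. The termination argument of Lemma 1 adapts that of [21], except that we split the competing nodes into classes rather than eliminate them. Our fingerprints are a form of Linial's color reduction [17]. The degree reduction of [10] already exploits the sparsity of a union of few independent sets. Nearest-predecessor trees appear in [15], and Lemma 7 is the standard net-tree spanner argument [8, 9]. Encoding a quantity relative to a nearby point is familiar from metric compression [12].

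### 1.2 Technical Preliminaries

**Broadcast model.** After one round the nodes can replace their IDs by ranks, so we take $V=\{0,\dots,n-1\}$. Information is *public* if it is determined by the messages broadcast so far. Logarithms have base 2. Throughout, $n\ge4$ and
$$m=\lceil\log n\rceil,\qquad K=\lceil m^{1/3}\rceil .$$

**Doubling metrics.** Node $v$ initially knows $d(v,u)$ for all $u$. Distances between distinct nodes are positive, and $\lfloor\log d(u,v)\rfloor$ fits in $O(\log n)$ bits. This holds for $O(\log n)$-bit integers and floating-point numbers. We write $B(v,R)$ for the closed ball of radius $R$.

The metric has *doubling dimension* at most $\rho$ if every ball is covered by $2^\rho$ balls of half the radius. Without loss of generality $2^\rho\ge2$ is an integer. A set is *$\sigma$-separated* if its pairwise distances are at least $\sigma$, and *$\sigma$-covering* if every node is within distance $\sigma$ of it. Repeated halving gives the *packing bound*: a $\sigma$-separated subset of a ball of radius $R\ge\sigma/2$ has at most $(4R/\sigma)^\rho$ points.

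**Growth-bounded graphs.** Let $N(v)$ and $N[v]$ be the open and closed neighborhoods of $v$. A graph is *growth-bounded with parameter $b$* if at most $b$ independent nodes lie within two hops of any node. We do not require polynomial growth. The property passes to induced subgraphs.

At most $b^t$ independent nodes lie within $t$ hops of any node. This follows by induction, since the $(t+1)$-hop ball is covered by the two-hop balls around an MIS of the $t$-hop ball. A *distance-threshold graph* joins the pairs at distance at most $r$. By packing, it is growth-bounded with $b=8^\rho$.

**Fingerprints.** Let $x$ be an $m$-bit integer and $Z$ a set of $m$-bit integers. Each nonzero difference $x-y$ has at most $m$ prime divisors. Hence one of the first $m|Z|+1$ primes, say $q$, divides no $x-y$ with $y\in Z\setminus\{x\}$. We call $(q,\,x\bmod q)$ a *fingerprint of $x$ against $Z$*. Anyone holding $y\in Z\cup\{x\}$ can use it to test whether $y=x$.

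If $|Z|\le\mathrm{poly}(m)$, a fingerprint has $O(\log m)$ bits. In a graph of degree $\mathrm{poly}(m)$, let each node take a fingerprint of its ID against its neighbors' IDs. The result is a proper coloring with $\mathrm{poly}(m)$ colors.

## 2 MIS in Growth-Bounded Graphs in Constant Rounds

Let $G$ be growth-bounded with parameter $b$, and let each node know its neighbors. The algorithm has two phases, which are repeated a constant number of times.

- **Phase 1** finds a dominating set $D$ such that $G[D]$ has degree $\mathrm{poly}(m)$.
- **Phase 2** extracts from $D$ an independent set within $O(1)$ hops of every node.

### 2.1 Phase 1: A Sparse Dominating Set

View the IDs as the leaves, in increasing order, of a binary tree of depth $m$. Each internal node of this tree can be written as an $m$-bit integer.

> **Algorithm 1: Dominate**
>
> Initially $D=\emptyset$, and all nodes are active and form one class. Repeat $b$ times:
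>
> 1. Each active $v$ lets $p(v)$ be the smallest node of $N[v]$ in its own class.
> 2. Each active $u$ with $p(u)=u$ joins $D$. Every other active $u$ lets $z(u)$ be the lowest common ancestor of $u$ and $p(u)$.
> 3. Each active $v$ with $p(v)\in D$ becomes inactive and leaves its class.
> 4. Each remaining $v$ takes the *tag* $z(p(v))$. Every class is split according to the tags.

An iteration takes one round, since everything is public once the values $p(v)$ are broadcast. Note that $p(u)$ lies in the left subtree of $z(u)$ and $u$ lies in the right subtree. We will also use the following immediate fact.

$(*)$ If $u$ and $w$ are in the same class and $w<p(u)$, then $w\notin N[u]$.

**Lemma 1.** *The set $D$ dominates $G$.*

*Proof.* A node becomes inactive only when it is dominated. Suppose that $v$ is still active at the end. Let $C_t$ be its class after iteration $t$, with $C_0=V$. Let $w_t\in C_{t-1}$ be the node $p(p(v))$ of iteration $t$.

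In that iteration all nodes of $C_t$ take the same tag $z$. The node $w_t$ lies in the left subtree of $z$, while $p(u)$ lies in the right subtree for every $u\in C_t$. By $(*)$, $w_t\notin N[u]$ for every $u\in C_t$.

The class $C_t$ contains $w_{t+1},\dots,w_b$ and $v$. Thus $w_1,\dots,w_b,v$ are $b+1$ distinct independent nodes within two hops of $v$, a contradiction. ∎

**Lemma 2.** *For every node $x$, the values $z(u)$ with $u\in N[x]$ in iteration $t$ number at most $(bm)^t$. Furthermore, $|D\cap N[x]|\le b^2(bm)^{b-1}$.*

*Proof.* Fix an iteration and a class $C$. Suppose that $u,u'\in C$ and that $z(u)$ and $z(u')$ are distinct and have the same depth, with $z(u)$ on the left. Then $u<p(u')$, so $u$ and $u'$ are nonadjacent by $(*)$. There are $m$ possible depths. Hence the nodes of $C$ within two hops of $x$ have at most $bm$ distinct values of $z$.

If $v\in C\cap N[x]$, then $p(v)$ is in $C$ and within two hops of $x$. So the nodes of $C\cap N[x]$ take at most $bm$ tags. By induction, at most $(bm)^{t-1}$ classes meet $N[x]$ at the start of iteration $t$. This gives the first claim.

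The nodes that join $D$ from one class in one iteration are independent, so at most $b$ of them lie in $N[x]$. Summing over classes and iterations gives the second claim. ∎

### 2.2 Phase 2: Merging Color Classes

The next lemma broadcasts an entire graph whose degree may grow with $n$, using only constantly many full IDs per node.

**Lemma 3.** *Let $H$ be a graph in which every neighborhood has at most $b$ independent nodes. Suppose that each node knows its neighbors and that a proper coloring $c$ with colors $1,\dots,K$ is public. Then $H$ can be made public in $O(1)$ rounds.*

*Proof.* The degree of $H$ is at most $bK$. Each node $v$ starts with the list $L_v$ of its neighbors of smaller color. Repeat the following $b$ times.

1. If $L_v\ne\emptyset$, node $v$ broadcasts a *pivot* $w_v\in L_v$.
2. Each node $u$ lists those $v\in N_H(u)$ whose current pivot lies in $N_H[u]$. It broadcasts their fingerprints against $N_H(u)$, using $O(K\log m)$ bits.
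3. Each node $v$ deletes from $L_v$ every $u$ that listed it.

The pivots of $v$ are independent, and a node remaining in $L_v$ is distinct from and nonadjacent to all of them. Hence $L_v$ ends up empty. Let $S\subseteq H$ be the public graph joining each node to its pivots.

We claim that the ends of an edge $\{u,v\}$ of $H$ with $c(u)<c(v)$ are joined in $S$ by a path of at most $c(v)-1$ edges. Some pivot $w$ of $v$ satisfies $w\in N_H[u]$. If $w=u$, we are done. Otherwise both ends of the edge $\{u,w\}$ have color below $c(v)$, and the claim follows by induction on $c(v)$.

Finally, each node describes each of its neighbors by such a path. A step of the path is given by its index among the at most $bK$ edges of $S$ at the current node. This takes $O(K^2\log K)=O(m)$ bits per node. ∎

**Lemma 4.** *There is a constant $s$ such that, in $O(1)$ rounds, the nodes compute a public independent set within $s+1$ hops of every node.*

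*Proof.* Run Algorithm 1. By Lemma 2, fingerprints give a public proper coloring $c$ of $G[D]$ with $\mathrm{poly}(m)$ colors. We may take the colors from $\{0,\dots,K^s-1\}$ for a constant $s$.

Group the nodes of $D$ by $\lfloor c/K\rfloor$, and let $H$ be the union of the subgraphs induced by the groups. The residues $c\bmod K$ color $H$ properly, so Lemma 3 makes $H$ public. Replace $D$ by the lexicographically first MIS of $H$, and replace $c$ by $\lfloor c/K\rfloor$. The new coloring is proper, and every discarded node has a neighbor that was kept.

After $s$ such steps only one color remains. Lemma 1 gives the bound of $s+1$ hops. ∎

### 2.3 Putting It All Together

**Theorem 1.** *In a growth-bounded graph with constant parameter $b$, an MIS and a 3-spanner with at most $(b+1)n$ edges can be made public deterministically in $O(1)$ broadcast rounds.*

*Proof.* Apply Lemma 4, add the resulting set to the output, and delete it together with its neighbors. Repeat on the remaining induced subgraph. If $v$ survives $b^{s+1}$ repetitions, then each repetition has added an output node within $s+1$ hops of $v$. Together with $v$, these are $b^{s+1}+1$ independent nodes within $s+1$ hops of $v$, which is impossible. So the output is an MIS.

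Next, each node $v$ broadcasts a *center*, which is an MIS node in $N[v]$. Its neighbors have at most $b$ distinct centers, and for each of these $v$ broadcasts one neighbor with that center. Consider an edge $\{u,v\}$, and let $u'$ be the neighbor that $v$ broadcast for the center $x$ of $u$. The walk $v,u',x,u$ uses at most three edges, all of them broadcast. ∎

## 3 Nets at All Scales in Constant Rounds

Running Theorem 1 at every scale would exceed the bandwidth, and the resulting sets would not be nested. We instead represent all scales by one total order on the nodes.

Given a public order $\prec$, the *level* of $v$ is
$$\ell(v)=\Big\lfloor\log\min_{u\prec v}d(u,v)\Big\rfloor,$$
and the first node has level $\infty$. One round makes the levels public. The sets $V_i=\{v:\ell(v)\ge i\}$ are nested, and $V_i$ is $2^i$-separated. The order has *slack* $\alpha$ if $V_i$ is $\alpha2^i$-covering for every $i\in\mathbb Z$. Our goal is an order of constant slack.

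**Lemma 5.** *Suppose that for every $i$ some prefix of $\prec$ is $\beta2^i$-covering and is a union of at most $\kappa$ intervals of $\prec$, each of them $2^i$-separated. Then $\prec$ has slack $\beta+\kappa$. In particular, every order has slack $n$.*

*Proof.* A node of the prefix that is not in $V_i$ has a predecessor at distance less than $2^i$. That predecessor lies in an earlier interval. Following predecessors therefore reaches $V_i$ in fewer than $\kappa$ steps. For the last claim, take the whole order as the prefix and singletons as the intervals. ∎

We will define orders by lists of sets. A node is placed according to the first set containing it, with ties broken by ID. A run of consecutive sets then contributes an interval of the order contained in their union. Our lists are infinite in both directions. This is harmless, because all sufficiently early sets contain at most the first node of the previous order, and that node stays first.

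### 3.1 Phase 1: Polylogarithmic Slack

**Lemma 6.** *An order of slack $\mathrm{poly}(m)$ can be made public in $O(1)$ rounds.*

*Proof.* Let $V_i$ refer to the order by ID, which has slack $n\le2^m$. Put $g_0=\lceil\log m\rceil$. For each multiple $j$ of $g_0$, let
$$A_j=V_{j-m}\setminus V_j,$$
and let $G_j$ be the graph on $A_j$ with distance threshold $2^j$. Each node belongs to at most $\lceil m/g_0\rceil$ of these graphs, and it is public which ones. We can therefore run Algorithm 1 on all of them in parallel, provided that each run uses $O(\log m)$ bits per node per round.

*Short messages.* We maintain that the active set is public and that each active node knows which of its neighbors share its class. So each active $u$ can compute $p(u)$. It broadcasts either the depth of $z(u)$ or the fact that it joins $D$. Since $z(u)$ is an ancestor of $u$, all values $z(u)$ become public.

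Next, each active $v$ either announces that it becomes inactive or broadcasts a fingerprint of its tag against
$$Z_v=\{z(u): u\in A_j\cap B(v,2^{j+1})\text{ and }z(u)\text{ is defined in this iteration}\}.$$
The set $A_j\cap B(v,2^{j+1})$ is covered by at most $8^\rho$ closed neighborhoods of $G_j$. Hence $|Z_v|\le\mathrm{poly}(m)$ by Lemma 2, and the fingerprint has $O(\log m)$ bits. The tag of any neighbor $v'$ of $v$ lies in $Z_v$, because $d(v,p(v'))\le2^{j+1}$. So $v'$ can test whether the two tags agree, which maintains the invariant.

Let $D_j$ be the resulting dominating set of $G_j$. By Lemma 2, one more round of fingerprints publicly partitions it into $\chi=\mathrm{poly}(m)$ independent sets $D_{j,1},\dots,D_{j,\chi}$.

*The new order.* For decreasing $j$, list
$$V_j,\ D_{j,1},\ \dots,\ D_{j,\chi}.$$
Given $i$, let $j$ be the least multiple of $g_0$ with $j\ge i$, and consider the prefix ending with $D_{j,\chi}$.

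Every node is within $2^j$ of $V_{j-m}$, and every node of $V_{j-m}$ is within $2^j$ of $V_j\cup D_j$. Since $2^{j+1}\le4m\,2^i$, the prefix is $4m\,2^i$-covering.

All listed sets with index $j'\ge j+m$ are contained in $V_j$, so together they give one $2^i$-separated interval. At most $m(\chi+1)$ other sets contribute to the prefix, and each of them is $2^j$-separated. Lemma 5 completes the proof. ∎

### 3.2 Phase 2: Constant Slack

Now let $V_i$ refer to the order of Lemma 6, and choose an integer $g=O(\log m)$, $g\ge1$, such that its slack is at most $2^g$. We process the scales in blocks of $g$. For each multiple $j$ of $g$, put
$$A_j=V_{j-2g}\setminus V_j .$$
Each node lies in at most two of these sets, so all blocks can be processed in parallel. Fix $j$.

A *ladder of error $e$* for $X\subseteq A_j$ is a chain
$$X_j\subseteq X_{j-1}\subseteq\dots\subseteq X_{j-g+1}\subseteq X$$
such that each $X_i$ is $2^i$-separated and every node of $X$ is within $e2^i$ of $X_i$. The following algorithm merges ladders of $K$ disjoint sets $X^1,\dots,X^K$.

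> **Algorithm 2: MergeLadders**
>
> Start with $Y=\emptyset$. For $i=j,j-1,\dots,j-g+1$:
>
> 1. For $k=1,\dots,K$, add to $Y$ all nodes of $X^k_i$ at distance at least $2^i$ from the current $Y$.
> 2. Set $Y_i=Y$.

Put $U_i=\bigcup_kX_i^k$. The sets $Y_i$ are nested, $Y_i\subseteq U_i$ is $2^i$-separated, and every node of $U_i$ is within $2^i$ of $Y_i$. So ladders of error $e$ are merged into a ladder of error $e+1$ for $\bigcup_kX^k$.

**Claim.** *A ladder of constant error for $A_j$ can be made public in $O(1)$ rounds.*

*Proof.* Let $R=6K2^j$. Since $A_j$ is $2^{j-2g}$-separated, a ball of radius $R$ contains at most $(24K4^g)^\rho=\mathrm{poly}(m)$ of its nodes. Each $v\in A_j$ broadcasts a fingerprint of its ID against $A_j\cap B(v,R)$, which we call its *name*.

There are at most $K^s$ possible names, for a constant $s$, and nodes with the same name are more than $R$ apart. Each name class $X$ thus has the ladder $X_i=X$ of error 0. Merging the classes $K$ at a time, in $s$ stages, gives a ladder of error $s$ for $A_j$. Each node takes part in one merge per stage. It remains to implement a merge of public ladders in $O(1)$ rounds.

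For every scale $i$ of the block, each $u\in U_i$ broadcasts the names of the nodes of $U_i$ at distance less than $2^i$ from it. By packing, there are at most $4^\rho K$ of them. The total is $O(gK\log m)=O(m)$ bits per node.

A node $v$ knows which nodes lie in $A_j\cap B(v,R/2)$, and these have distinct names. If $d(u,v)\le2K2^j$, then every node listed by $u$ lies in this ball. Hence $v$ can decode all the lists of all such $u$.

Throughout the steps at scale $i$ we have $Y\subseteq U_i$. So whether $u$ belongs to $Y$ after step $(i,k)$ is determined by public information and by the status, before that step, of $u$ and of the nodes in its scale-$i$ list. Tracing these dependencies back from $v$ reaches only nodes within distance
$$\sum_{i\le j}K2^i=2K2^j .$$
Thus $v$ can determine locally which sets $Y_i$ contain it. It broadcasts these $g$ bits. ∎

**Theorem 2.** *In a metric of constant doubling dimension, an order of constant slack, together with its levels, can be made public deterministically in $O(1)$ broadcast rounds.*

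*Proof.* Let $(Y^j_i)$ be the ladder of error $s$ for $A_j$ given by the Claim. For decreasing $j$, list
$$V_j,\ Y^j_j,\ Y^j_{j-1},\ \dots,\ Y^j_{j-g+1}.$$
Given $i$, take $j$ with $j-g<i\le j$ and consider the prefix ending with $Y^j_i$. Every node is within $2^g2^{j-2g}\le2^i$ of $V_{j-2g}=V_j\cup A_j$. So the prefix is $(s+1)2^i$-covering.

The prefix consists of four runs:

1. All sets up to and including $V_{j+g}$. These lie in $V_j$, since $A_{j'}\subseteq V_j$ for $j'\ge j+2g$.
2. The ladder of block $j+g$, which lies in $Y^{j+g}_{j+1}$.
3. The set $V_j$.
4. The sets $Y^j_j,\dots,Y^j_i$, which lie in $Y^j_i$.

Each run is $2^i$-separated. By Lemma 5, the slack is at most $s+5$. ∎

## 4 Learning the Metric

From now on, levels refer to the order of Theorem 2. Let $\alpha\ge1$ be a constant bound on its slack, and put $\mu=2\alpha$.

### 4.1 Approximation Property

For $0<\delta\le1$, define
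$$\gamma=2\mu+8\mu/\delta,\qquad E_\delta=\big\{\{u,v\}: u\ne v,\ d(u,v)\le\gamma\,2^{\min(\ell(u),\ell(v))}\big\}.$$

**Lemma 7.** *Let $S$ be a graph on $V$ that contains $E_\delta$, and let its edge weights $w$ satisfy $d\le w\le(1+\delta)d$. Then its shortest-path metric satisfies $d\le d_S\le(1+\delta)^2d$.*

*Proof.* The lower bound is the triangle inequality. For the upper bound, note that each node $v$ of finite level is within $\mu2^{\ell(v)}$ of a node of $V_{\ell(v)+1}$, and this pair is in $E_\delta$. Following such edges, any node reaches $V_i$ along a path of $d$-length at most $\sum_{k<i}\mu2^k=\mu2^i$.

Given $x\ne y$, let $i$ be the least integer with $d(x,y)\le8\mu2^i/\delta$. Then $4\mu2^i<\delta\,d(x,y)$. Let $x',y'\in V_i$ be the nodes reached from $x$ and $y$. We have
$$d(x',y')\le d(x,y)+2\mu2^i\le\gamma2^i,$$
so $x'=y'$ or $\{x',y'\}\in E_\delta$. The resulting walk from $x$ to $y$ has $d$-length at most $d(x,y)+4\mu2^i\le(1+\delta)d(x,y)$. ∎

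### 4.2 Running Time

First apply Lemma 7 with $\delta=1$. Each node $v$ broadcasts its edges of $E_1$ to nodes of level at least $\ell(v)$, with their lengths rounded up to powers of two. By packing, there are $O(1)$ such edges. After $O(1)$ rounds we have a public metric $d_0$ with $d\le d_0\le4d$.

Repeating this with a smaller $\delta$ would cost a full ID per edge. We use $d_0$ to avoid sending IDs at all. For each $v$ of finite level, define the public set
$$W(v)=\{u\ne v:\ \ell(u)\ge\ell(v),\ d_0(u,v)\le4\gamma\,2^{\ell(v)}\}.$$
The pairs $\{u,v\}$ with $u\in W(v)$ include all of $E_\delta$.

**Lemma 8.** *With $O(\gamma^\rho)$ bits, node $v$ can make public, for every $u\in W(v)$, a value $w(u)$ with $d(u,v)\le w(u)\le(1+\delta)d(u,v)$.*

*Proof.* Rescale so that $2^{\ell(v)}=1$. Then $W(v)\cup\{v\}$ is a 1-separated subset of $B(v,4\gamma)$, so $|W(v)|=O(\gamma^\rho)$.

Let $w(u)$ be $d(u,v)$ rounded up to a multiple of the public number $\eta_u=\delta\,d_0(u,v)/4$, and put $w(v)=0$. The accuracy is as claimed because $\eta_u\le\delta\,d(u,v)$. Also $\eta_u\le\delta\gamma\le10\mu$.

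Arrange the nodes with $v$ first and then $W(v)$ by ID. For $u\in W(v)$, let $u'$ be its $d_0$-nearest earlier node, and put $t_u=d_0(u,u')$. These are public, and $1\le t_u\le d_0(u,v)\le4\gamma$. By the triangle inequality,
$$|w(u)-w(u')|\le t_u+10\mu .$$
Given $w(u')$, the number of possible values of $w(u)$ is therefore $O(1+t_u/\eta_u)$. Since $1/\delta\le\gamma$, it can be sent in
$$O(1)+\log t_u+\log\frac{4\gamma}{d_0(u,v)}$$
bits.

To sum over $u$, use $\log y\le|\{k\ge0:y\ge2^k\}|$ for $y\ge1$. Only $k$ with $2^k\le4\gamma$ contribute.

- The nodes with $t_u\ge2^k$ are $2^k$-separated in $d_0$, hence $2^{k-2}$-separated in $d$. There are at most $(64\gamma/2^k)^\rho$ of them.
- The nodes with $4\gamma/d_0(u,v)\ge2^k$ lie in $B(v,4\gamma/2^k)$. There are at most $(16\gamma/2^k)^\rho$ of them.

Both series are geometric and sum to $O(\gamma^\rho)$. ∎

**Theorem 3.** *Let $(V,d)$ have constant doubling dimension $\rho$, with distances as in Section 1.2, and let $0<\varepsilon\le1$. In $O(1+\varepsilon^{-\rho}/\log n)$ broadcast rounds, a deterministic algorithm makes public a weighted graph $S$ with $O(\varepsilon^{-\rho}n)$ edges such that $d\le d_S\le(1+\varepsilon)d$.*

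*Proof.* Compute the order of Theorem 2 and the metric $d_0$ in $O(1)$ rounds. Apply Lemma 8 at all nodes of finite level with $\delta=\varepsilon/3$, so that $\gamma=O(1/\varepsilon)$. Let $S$ consist of the edges whose weights were sent, keeping the smaller weight if one was sent twice. Lemma 7 applies, and $(1+\delta)^2\le1+\varepsilon$. ∎

### 4.3 A Matching Lower Bound

The lower bound is a counting argument. The construction has to keep the doubling dimension at $\rho$, rather than $O(\rho)$, to match the exponent.

**Theorem 4.** *Let $2^\rho\ge2$ be a fixed integer and $n^{-1/\rho}\le\varepsilon\le1/4$. Consider an algorithm that, on every metric of doubling dimension at most $\rho$, lets node 0 output estimates $d\le\hat d\le(1+\varepsilon)d$ for all pairs, with probability at least $2/3$. It needs $\Omega(\varepsilon^{-\rho}/\log n)$ rounds, even with point-to-point messages.*

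*Proof.* Put $\lambda=2^\rho$. An *$h$-block* is a maximal set of nodes with the same value of $\lfloor v/\lambda^h\rfloor$. Let $h(u,v)$ be the least $h$ such that $u$ and $v$ share an $h$-block. Put $a_h=2^{h+1}-2$ and $h^*=\lfloor\log(1/\varepsilon)\rfloor-1\ge1$. For $u\ne v$, set
$$d(u,v)=a_{h(u,v)}+x_{\{u,v\}},$$
where $x_{\{u,v\}}$ is an arbitrary bit if $h(u,v)\le h^*$ and is 0 otherwise.

In any triangle, the largest value of $h$ is attained at least twice. So the two longest sides differ by at most 1, while every side is at least 2. Hence $d$ is a metric.

Consider a ball $B(v,r)$, and let $h$ be largest with $a_h\le r$. The ball lies in one $h$-block. If $h=0$, it is a single point. Otherwise that block consists of at most $\lambda$ blocks of diameter at most $a_{h-1}+1=a_h/2\le r/2$. So the doubling dimension is at most $\rho$.

Since $\varepsilon a_{h^*}<1$, correct estimates determine all the arbitrary bits. A full $h^*$-block has $M=\lambda^{h^*}$ nodes, where $(4\varepsilon)^{-\rho}\le M\le n$ and $M\ge2$. At least $n/2$ nodes lie in full blocks. There are thus at least $n(M-1)/4$ arbitrary bits, and node 0 initially knows $M-1$ of them.

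Fix these $M-1$ bits and choose the other $\Omega(nM)$ uniformly. By averaging, some fixing of the algorithm's randomness succeeds on two thirds of the choices. In $T$ rounds node 0 receives $O(Tn\log n)$ bits, and these must distinguish all the successful choices. Hence $T=\Omega(M/\log n)$. ∎

## 5 Approximating MST and MFL

In MFL, each node $v$ also knows an $O(\log n)$-bit opening cost $f_v\ge0$. The goal is a nonempty set $F\subseteq V$ minimizing $\sum_{v\in F}f_v+\sum_{u\in V}d(u,F)$.

**Theorem 5.** *Under the assumptions of Theorem 3, all nodes can deterministically learn a $(1+(\log n)^{-1/\rho})$-approximate solution to MST and to MFL in $O(1)$ broadcast rounds. For MFL, local computation is unbounded.*

*Proof.* Apply Theorem 3 with $\varepsilon=(\log n)^{-1/\rho}$, and broadcast the opening costs. Every node computes the same optimal solution for the metric $d_S$. The cost of any solution under $d_S$ lies between its true cost and $1+\varepsilon$ times its true cost, which gives the guarantee. ∎

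The same argument applies, with unbounded local computation and no further communication, to the traveling salesman problem and to $k$-median and $k$-center for every $k$.

## 6 Conclusion

For constant doubling dimension, learning the metric to within $1+\varepsilon$ takes $\Theta(1+\varepsilon^{-\rho}/\log n)$ rounds throughout the range of Theorem 4, with or without routing and randomness. That lower bound concerns learning all distances and says nothing about any single optimization problem. In particular, we do not know whether the *exact* MST of a doubling metric can be found in a constant number of broadcast rounds. We also do not know whether Theorem 1 extends to graphs in which only the one-hop neighborhoods have bounded independence.
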